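# Solving Almost Every Search Game in Discrete Locations in $O(\log^*(1/\epsilon))$ Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

A hider picks one of $n$ locations, and a searcher inspects locations one after another. An inspection of location $i$ lasts $t_i$ time units and, if the hider is there, succeeds with probability $\alpha_i$. The hider's payoff is the expected duration of the search. Clarkson and Lin gave a cutting plane algorithm that solves this zero-sum game to any relative accuracy $\epsilon$, but no bound on its number $N(\epsilon)$ of iterations. We analyze the algorithm in exact arithmetic, with vertex solutions to its linear programs and ties broken by preference orderings. For any search times and almost all detection probabilities, we prove that $N(\epsilon)\le n!\log^*(1/\epsilon)+O(1)$, where $\log^*$ is the iterated logarithm. If, in addition, hiding in proportion to $t_i/\alpha_i$ is not optimal, then $N(\epsilon)\ge n\log^*(1/\epsilon)-O(1)$. The two bounds match for $n=2$. The additive constants are not uniform in the game, and we construct exceptional games that need at least a constant times $\log\log(1/\epsilon)$ iterations.

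## 1 Introduction

We study a zero-sum game $G$ between a hider and a searcher. The hider enters one of $n\ge2$ boxes and stays there, and the searcher looks in one box at a time. Each search of box $i$ uses $t_i>0$ time units. If the hider is in that box, the search succeeds with probability $\alpha_i\in(0,1)$, independently of earlier searches. The searcher pays the hider the expected time to detection.

A mixed hiding strategy is a probability vector $\mathbf p=(p_1,\ldots,p_n)$, and a pure search strategy is an infinite sequence of boxes. An index rule of Blackwell, reported by Matula (1964), gives the best response to any $\mathbf p$. Bram (1963) introduced the game with unit search times, and Clarkson et al. (2023) prove that both players have optimal strategies in general.

Explicit solutions are known only in special cases. The strategy $\mathbf p_0$, which hides in proportion to $t_i/\alpha_i$, is optimal when the detection probabilities are equal (Bui et al., 2023) and in certain two-box games (Roberts and Gittins, 1978). Ruckle (1991) and Lidbetter (2025) solve two-box examples in which it is not.

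For the general game, Clarkson and Lin (2023) solve a growing sequence of finite games, adding one best response each time. They prove that their algorithm reaches any relative accuracy $\epsilon$ after some number $N(\epsilon)$ of iterations. Their experiments show that extra accuracy is cheap. With eight boxes, for example, tightening $\epsilon$ from $10^{-3}$ to $10^{-6}$ raises the mean count from about 73 to 113. This paper asks how $N(\epsilon)$ really grows as $\epsilon\to0$.

The answer involves $\log^*x$, the number of times the logarithm must be applied to bring $x$ to at most 1. We assume exact arithmetic, vertex solutions to the linear programs, and tie-breaking by preference orderings. For every choice of search times and almost all detection probabilities, we show that

$$n\log^*(1/\epsilon)-O(1)\;\le\;N(\epsilon)\;\le\;n!\log^*(1/\epsilon)+O(1),$$

where the lower bound assumes that $\mathbf p_0$ is not optimal. The error thus falls like the reciprocal of a tower of exponentials whose height is proportional to the number of iterations. The bound $N(\epsilon)=O(\log^*(1/\epsilon))$ also holds for every choice of detection probabilities and almost all search times. It does not hold for all games. These results concern a fixed game, and they count iterations, not arithmetic operations.

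The proofs rest on a structural result. For almost every game, in either of the two senses above, the optimal hiding strategy is unique and the hider's payoff falls at least linearly away from it. Up to normalization, it is obtained by multiplying each entry of $\mathbf p_0$ by integer powers of the overlook probabilities $1-\alpha_j$.

The algorithm is an instance of the cutting plane method of Cheney and Goldstein (1959) and Kelley (1960), which can be very slow on general convex problems (Nesterov, 2004). Hellerstein et al. (2019) give other best-response algorithms, for finite games. Linear growth away from the optimum, called sharpness (Burke and Ferris, 1993), is a standard route to faster convergence. For example, Charisopoulos and Davis (2022) design a method that locally needs $O(\log\log(1/\epsilon))$ subgradients under sharpness and a quantitative semismoothness condition, given the optimal value. We know of no earlier bound of order $\log^*(1/\epsilon)$, upper or lower, for the search game.

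The structural result resembles frequency locking in ergodic optimization. There, Hunt and Ott (1996) observed, and Bousch (2000) proved for one family, that optimal orbits are periodic for almost every parameter. We share with that work the principle that polynomially many patterns with exponentially small tails occupy a null set. Writing the payoff as a sum over pairs of searches is a standard device in scheduling (Smith, 1956; Queyranne, 1993).

Section 2 recalls the algorithm and collects some elementary facts. Section 3 proves the structural result. Section 4 bounds the number of iterations and constructs the exceptional games. Section 5 concludes, and two appendices contain the measure estimates.

## 2 Preliminaries

Write $q_i\equiv1-\alpha_i$ and $\lambda_i\equiv-\log q_i$, and let $\|\cdot\|$ be the maximum norm. "Almost every" refers to Lebesgue measure, and means the same for $\boldsymbol\alpha$ as for $\boldsymbol\lambda$.

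Let $u(i,\xi)$ be the expected time to detection when the hider is in box $i$ and the searcher follows the sequence $\xi$. Extend $u$ linearly to mixed strategies, and set $u(\mathbf p)\equiv\min_\xi u(\mathbf p,\xi)$. For $a\ge0$, let $(i,a)$ denote the $(a+1)$th search of box $i$, and let $\tau(i,a;\xi)$ be the time at which $\xi$ completes it. A *pair* consists of two searches of different boxes.

**Definition 1.** Let $\mathbf p$ have positive entries, and put $g_i\equiv p_i\alpha_i/t_i$ and $\sigma_i\equiv\log(g_1/g_i)$. Against $\mathbf p$, the search $(i,a)$ has *level* $\ell(i,a)\equiv\sigma_i+a\lambda_i$ and *index* $g_iq_i^a=g_1e^{-\ell(i,a)}$. A *Gittins sequence* against $\mathbf p$ lists all searches in nondecreasing order of level. It is *consistent* if a single preference ordering of the boxes decides all its ties. Write $\widehat{\mathcal C}_{\mathbf p}$ for the set of consistent Gittins sequences against $\mathbf p$.

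Part (i) below is classical (Matula, 1964; Ross, 1983). Part (ii) is from Clarkson et al. (2023).

**Proposition 2.**

(i) The best responses to a positive $\mathbf p$ are exactly the Gittins sequences against it.

(ii) The game has a value $v^*$ and optimal strategies. Every optimal hiding strategy $\mathbf p^*$ is positive, and some optimal search strategy mixes finitely many members of $\widehat{\mathcal C}_{\mathbf p^*}$. Every optimal search strategy $\theta^*$ has $u(i,\theta^*)=v^*$ for all $i$.

Clarkson and Lin (2023) compute constants $\delta_i>0$ such that $\mathbf p_0$ and all optimal hiding strategies satisfy $p_i>\delta_i$ for every $i$. Let $\Delta_+$ be the set of hiding strategies with $p_i\ge\delta_i$ for every $i$, and call a member *interior* if all these inequalities are strict. Their algorithm is the following.

**Algorithm 3.**

1. Let $\mathcal D_1$ consist of the Gittins sequences against $\mathbf p_0$ whose preference orderings are the $n$ cyclic shifts of $(1,\ldots,n)$. Set $k=1$.
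2. Maximize $v$ subject to $\mathbf p\in\Delta_+$ and $v\le u(\mathbf p,\xi)$ for all $\xi\in\mathcal D_k$. Let $(\mathbf p_k,U_k)$ be an optimal vertex.
3. Choose $\xi_k\in\widehat{\mathcal C}_{\mathbf p_k}$. Set $L_k\equiv u(\mathbf p_k,\xi_k)$ and $\epsilon_k\equiv U_k/L_k-1$.
4. Stop if $\epsilon_k<\epsilon$ and $\mathbf p_k$ is interior. Otherwise set $\mathcal D_{k+1}=\mathcal D_k\cup\{\xi_k\}$, increase $k$, and return to step 2.

We have added two conventions. Step 2 returns a vertex, as the simplex method does, and step 3 returns a consistent sequence.

The second convention is automatic when $\lambda_1,\ldots,\lambda_n$ are linearly independent over $\mathbb Q$. Otherwise, some distinct boxes $i_1,\ldots,i_r$ would form a cycle, each winning a tie against the next. The levels of the two ties involving $i_h$ differ by an integer multiple of $\lambda_{i_h}$, and these differences sum to zero. So all the ties occur at one level, where no cycle is possible.

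A *run* is an infinite sequence of iterations obtained by ignoring the stopping test, and $N(\epsilon)$ is the first iteration that passes the test. Our results hold for every run. The letters $c$ and $C$ denote positive constants that may change from line to line. These and the $O(1)$ terms may depend on the game and the run, but not on $k$ or $\epsilon$. We use the following result of Clarkson and Lin (2023).

**Proposition 4.** The numbers $u(i,\xi)$ are uniformly bounded over all Gittins sequences against members of $\Delta_+$. Along any run, $L_k\le v^*\le U_k$, and both bounds converge to $v^*$.

We next record some formulas for the payoff. In a Gittins sequence $\xi$, the position of $(i,a)$ grows at most linearly in $a$, so the series below converge. We have

$$u(i,\xi)=\sum_{a\ge0}\alpha_iq_i^a\,\tau(i,a;\xi)=\sum_{j=1}^nV_{ij}(\xi)\,t_j,\tag{1}$$

where $V_{ij}$ is the expected number of searches of box $j$ when the hider is in box $i$. Here $V_{ii}=1/\alpha_i$. For $j\ne i$, we have $V_{ij}=\sum_{b\ge0}q_i^{m_b}$, where $m_b$ counts the searches of box $i$ that precede $(j,b)$. Expanding the completion times in (1) gives, for any $\mathbf p$,

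$$p_iu(i,\xi)=\frac{p_it_i}{\alpha_i}+\sum_{j\ne i}t_it_j\sum_{(j,b)\text{ before }(i,a)}g_iq_i^a.\tag{2}$$

**Lemma 5.** Let $\xi$ and $\xi'$ be Gittins sequences, possibly against different strategies.

(i) For any positive $\mathbf p$,

$$u(\mathbf p,\xi)-u(\mathbf p,\xi')=\sum t_it_j\,(g_jq_j^b-g_iq_i^a),\tag{3}$$

summed over the pairs in which $(i,a)$ precedes $(j,b)$ in $\xi$ but follows it in $\xi'$. If $\xi'$ is a Gittins sequence against $\mathbf p$, every term is nonnegative.

(ii) If $(i,0)$ precedes $(j,0)$ in $\xi$, then $V_{ij}(\xi)<1/\alpha_j$.

**Proof.** By (2), each pair contributes $t_it_j$ times the index of its later member, which gives (i).

For (ii), use the indices that generate $\xi$. Then $g_i\ge g_j$, and $g_iq_i^{m_b}\le g_jq_j^b$ because $(i,m_b)$ follows $(j,b)$. Hence $q_i^{m_b}\le q_j^b$, with strict inequality for $b=0$ since $m_0\ge1$. Now sum over $b$. ∎

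The last lemma of this section is the source of the iterated logarithm. Powers of a function denote its iterates.

**Lemma 6.** Let $\psi(r)=\exp(-cr^{-\beta})$ with $c,\beta>0$. For any fixed, sufficiently small $r>0$, the sequence $\psi^h(r)$ decreases to 0 and first falls below $\epsilon$ at $h=\log^*(1/\epsilon)+O(1)$.

**Proof.** In the variable $y=\beta cr^{-\beta}+\log(\beta c)$, the map becomes $y'=e^y+\log(\beta c)$. For large $y$, we have $y'-1\ge e^{y-1}$ and $y'+1\le e^{y+1}$. So the iterates first exceed $Y$ after $\log^*Y+O(1)$ steps. For the $Y$ corresponding to $r=\epsilon$, we have $\log^*Y=\log^*(1/\epsilon)+O(1)$. ∎

## 3 Locating the Optimal Hiding Strategy

This section shows that ties between indices almost always determine the optimal hiding strategy. Fix an optimal $\mathbf p^*$, and an optimal $\theta^*$ that mixes members of $\widehat{\mathcal C}_{\mathbf p^*}$. The *tie graph* joins two boxes if a search of one has the same level, against $\mathbf p^*$, as a search of the other.

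Let $S$ be a set of boxes and $\xi$ a Gittins sequence against $\mathbf p^*$. Say that $\xi$ *favors* $S$ if every tie between a box in $S$ and a box outside $S$ is won by the former. Define

$$F(S,\xi)\equiv\sum_{i\in S}p_i^*\,[u(i,\xi)-v^*].$$

Two such sequences differ only on tied pairs. By (2), therefore, $F(S,\xi)$ is minimized exactly by the sequences that favor $S$. Call the minimum $F(S)$. The average of $F(S,\xi)$ under $\theta^*$ is zero, so

$$F(S)\le0,\text{ with equality if and only if every sequence used by }\theta^*\text{ favors }S.\tag{4}$$

**Definition 7.** The game is *locked* if, for some optimal $\mathbf p^*$, we have $F(S)<0$ for every nonempty proper set $S$ of boxes.

**Proposition 8.** Suppose that $G$ is locked.

(i) Every hiding strategy satisfies $v^*-u(\mathbf p)\ge c\|\mathbf p-\mathbf p^*\|$. In particular, $\mathbf p^*$ is the only optimal hiding strategy.

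(ii) There is an integer matrix $Z=(z_{ij})$ such that $\mathbf p^*$ has $\boldsymbol\sigma=Z\boldsymbol\lambda$, and hence

$$p_i^*\propto\frac{t_i}{\alpha_i}\prod_{j=1}^n(1-\alpha_j)^{z_{ij}}.$$

**Proof.** For (i), put $y_i=p_i/p_i^*$ and label the boxes so that $y_1\ge\cdots\ge y_n$. Let $\xi\in\widehat{\mathcal C}_{\mathbf p^*}$ have preference ordering $(1,\ldots,n)$, so that it favors each $S_r=\{1,\ldots,r\}$. Since $F(S_n)=0$, summation by parts gives

$$u(\mathbf p)-v^*\le\sum_iy_ip_i^*[u(i,\xi)-v^*]=\sum_{r<n}(y_r-y_{r+1})F(S_r)\le-c(y_1-y_n).$$

Finally, $y_n\le1\le y_1$, so $\|\mathbf p-\mathbf p^*\|\le y_1-y_n$.

For (ii), if no edge of the tie graph leaves $S$, then $F(S)=0$ by (4). The tie graph is therefore connected. Along an edge, $\sigma_i-\sigma_j=b\lambda_j-a\lambda_i$ for some integers $a$ and $b$. Since $\sigma_1=0$, the claim follows. ∎

A game that is not locked satisfies an extra equation, but that equation belongs to a possibly uncountable family. The next lemma handles the whole family at once. Let $\Xi(\boldsymbol\lambda)$ be the set of all consistent Gittins sequences against positive strategies. By Definition 1, this set does not depend on $\mathbf t$, and $\Xi(s\boldsymbol\lambda)=\Xi(\boldsymbol\lambda)$ for all $s>0$.

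**Lemma 9.** Let $H_i$ and $H_i'$ be real analytic functions of $(\boldsymbol\lambda,\mathbf t)\in(0,\infty)^{2n}$, and put

$$f_{\xi,\xi'}(\boldsymbol\lambda,\mathbf t)\equiv\sum_{i=1}^n\big[H_i\,u(i,\xi)+H_i'\,u(i,\xi')\big].$$

(i) For every $\mathbf t$ and almost every $\boldsymbol\lambda$, whenever $\xi,\xi'\in\Xi(\boldsymbol\lambda)$ and $f_{\xi,\xi'}(\boldsymbol\lambda,\mathbf t)=0$, we have $f_{\xi,\xi'}(s\boldsymbol\lambda,\mathbf t)=0$ for all $s>0$.

(ii) For every $\boldsymbol\lambda$ and almost every $\mathbf t$, whenever $\xi,\xi'\in\Xi(\boldsymbol\lambda)$ and $f_{\xi,\xi'}(\boldsymbol\lambda,\mathbf t)=0$, we have $f_{\xi,\xi'}(\boldsymbol\lambda,\mathbf t')=0$ for all $\mathbf t'$.

The proof is in Appendix A.

**Theorem 10.** For every $\mathbf t$, the game is locked for almost every $\boldsymbol\alpha$. For every $\boldsymbol\alpha$, the game is locked for almost every $\mathbf t$.

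**Proof.** For disjoint nonempty sets $A$ and $B$ of boxes and an integer matrix $Z$, put

$$w_i\equiv\frac{t_i}{\alpha_i}e^{-(Z\boldsymbol\lambda)_i},\qquad f_\xi\equiv\sum_{i\in A}\sum_{j\in B}w_iw_j\,[u(i,\xi)-u(j,\xi)].$$

Thus $f_\xi=0$ exactly when the $w$-weighted averages of $u(\cdot,\xi)$ over $A$ and over $B$ agree. Apply Lemma 9 to each of the countably many triples $(A,B,Z)$. It then suffices to show that, at any game that is not locked, some $f_\xi$ vanishes but does so identically neither in $s$ nor in $\mathbf t$.

Suppose that $G$ is not locked. Let $A$ be a minimal nonempty set with $F(A)=0$, which is then a proper set. Let $B$ be a minimal nonempty set disjoint from $A$ with $F(A\cup B)=0$.

Both sets induce connected subgraphs of the tie graph. Indeed, a sequence that favors $A$ favors each component of $A$. A sequence that favors both $A$ and $A\cup B$ favors $A\cup B'$ for each component $B'$ of $B$. Connectedness now follows from (4) and minimality. Hence we can choose $Z$ so that $\sigma_i-(Z\boldsymbol\lambda)_i$ is constant on $A$ and constant on $B$. Then $\mathbf p^*$ is proportional to $\mathbf w$ on each of the two sets.

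Let $\xi$ be a sequence used by $\theta^*$. By (4), it favors $A$ and $A\cup B$, so $F(A,\xi)=F(B,\xi)=0$. Both weighted averages equal $v^*$, and $f_\xi(\boldsymbol\lambda,\mathbf t)=0$.

Keep $\xi$ fixed, replace $\boldsymbol\lambda$ by $s\boldsymbol\lambda$, and let $s\to\infty$. Then $u(i,\xi)\to\tau(i,0;\xi)$. The normalized weights on $A$ converge to a probability vector on the set $A_0$ of boxes that minimize $\sigma_i$ over $A$. The same holds for $B$, with a set $B_0$. Since $\xi$ sorts by level and favors $A$, the first searches of the boxes in $A_0$ either all precede or all follow those of the boxes in $B_0$. The two averages thus have different limits, and $f_\xi$ is not identically zero in $s$.

As a function of $\mathbf t$, $f_\xi$ is a cubic polynomial, by (1). Take $i\in A$ and $j\in B$. The coefficients of $t_i^2t_j$ and $t_it_j^2$ are nonzero multiples of $V_{ji}-1/\alpha_i$ and $V_{ij}-1/\alpha_j$, respectively. By Lemma 5(ii), at least one is nonzero. ∎

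## 4 Counting the Iterations

This section proves our two main results. The first needs no arithmetic assumption on the detection probabilities.

**Theorem 11.** If $G$ is locked, then Algorithm 3 has

$$N(\epsilon)\le n!\left(3\binom n2+1\right)\log^*(1/\epsilon)+O(1).$$

In particular, this holds for every $\boldsymbol\alpha$ and almost every $\mathbf t$.

**Theorem 12.** For every $\mathbf t$ and almost every $\boldsymbol\alpha$, Algorithm 3 satisfies the following.

(i) $N(\epsilon)\le n!\log^*(1/\epsilon)+O(1)$.

(ii) If $\mathbf p_0$ is not optimal, then $N(\epsilon)\ge n\log^*(1/\epsilon)-O(1)$.

(iii) If $\mathbf p_0$ is optimal and $U_1>v^*$, then $N(\epsilon)\ge\log^*(1/\epsilon)-O(1)$.

The only case without a lower bound is one in which the first linear program already returns the exact value. Case (ii) is common. Under the widest sampling scheme of Clarkson and Lin (2023), $\mathbf p_0$ is suboptimal in 57% of two-box games and 93% of five-box games.

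For $n=2$, the theorem determines the count for almost every $\boldsymbol\alpha$. If $\mathbf p_0$ is not optimal, then $N(\epsilon)=2\log^*(1/\epsilon)+O(1)$. If it is optimal, then $N(\epsilon)=1$, because in a locked game the two initial lines meet at $(\mathbf p_0,v^*)$ with slopes of opposite signs.

Section 4.1 explains the idea and sets up notation. Sections 4.2 and 4.3 prove the upper and lower bounds, and Section 4.4 shows that some games must be excluded.

### 4.1 Rationale of the Bounds

Consider two boxes with $\lambda_1/\lambda_2$ irrational. The strategies that create a tie are dense, so $u(\mathbf p)$ has a dense set of corners and is not piecewise linear. In a locked game, $\mathbf p^*$ is one of these corners.

Informally, a best response to a strategy at distance $r$ from $\mathbf p^*$ agrees with a best response to $\mathbf p^*$ for about $1/r$ searches. The hider survives that long with probability about $e^{-c/r}$, so the new line misses the corner by only that much. Once the algorithm has such a line on each side, its next point lies within about $e^{-c/r}$ of $\mathbf p^*$. Every two iterations thus add one exponential to the tower.

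To make this precise, let $G$ be locked and take all levels against $\mathbf p^*$. The pair $P$ formed by $(i,a)$ and $(j,b)$ has *offset* and *level*

$$\gamma_P\equiv\ell(i,a)-\ell(j,b),\qquad\ell_P\equiv\min\{\ell(i,a),\ell(j,b)\}.$$

The sign of the offset depends on which box is named first. For $\mathbf p\in\Delta_+$, put

$$x_{ij}(\mathbf p)\equiv\log\frac{p_i\,p_j^*}{p_j\,p_i^*},\qquad d(\mathbf p)\equiv\max_{i,j}x_{ij}(\mathbf p),\qquad d_k\equiv d(\mathbf p_k)\quad(k\ge0).$$

Against $\mathbf p$, the index of $(i,a)$ divided by that of $(j,b)$ is $\exp(x_{ij}(\mathbf p)-\gamma_P)$. So Gittins sequences against $\mathbf p$ and $\mathbf p'$ order $P$ differently if $\gamma_P$ lies strictly between $x_{ij}(\mathbf p)$ and $x_{ij}(\mathbf p')$, and only if it lies weakly between them.

On $\Delta_+$, the quantity $\max_{i,j}|x_{ij}(\mathbf p)-x_{ij}(\mathbf p')|$ is within constant factors of $\|\mathbf p-\mathbf p'\|$. Also, $\epsilon_k$ is within constant factors of $U_k-L_k$. Propositions 4 and 8 give

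$$d_k\le C\epsilon_k\to0.\tag{5}$$

In particular, $\mathbf p_k$ is interior for all large $k$.

Levels are bounded below, and at most $C$ pairs with $|\gamma_P|\le1$ have their level in any one unit interval. Hence

$$W(r)\equiv\sum_{0<|\gamma_P|\le r}e^{-\ell_P/2}\to0\qquad\text{as }r\to0.\tag{6}$$

For small $r$, the pairs in this sum therefore all have large levels, and satisfy $a,b\le C\ell_P$. Theorem 12 needs the following finer information, proved in Appendix B.

**Lemma 13.** For almost every $\boldsymbol\lambda$, the ratios $\lambda_i/\lambda_j$ with $i\ne j$ are irrational, and for every integer matrix $Z$ the levels $\ell(i,a)=(Z\boldsymbol\lambda)_i+a\lambda_i$ have the following properties.

(i) Every pair of sufficiently large level with $0<|\gamma_P|\le1$ has $|\gamma_P|\ge c\,\ell_P^{-n}$.

(ii) For any two boxes, every open interval of length $\rho$ in $[-1,1]$ contains a nonzero offset of a pair from those boxes with $\ell_P\le C\rho^{-11/10}$.

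(iii) For all sufficiently large $R$, at most one pair has both $|\gamma_P|\le R^{-4/5}$ and $R\le\ell_P\le R+R^{1/5}$.

### 4.2 Upper Bounds

The *type* of iteration $k$ is the ordering of the boxes by decreasing $p_{k,i}/p_i^*$, with ties decided by the preference ordering of $\xi_k$. There are $n!$ types, and the type determines how $\xi_k$ orders every pair of offset zero. For $0\le r\le1$, define the nondecreasing function

$$\phi(r)\equiv\max\{|\gamma_P|e^{-\ell_P/2}:0<|\gamma_P|\le r\},$$

with $\phi(r)=0$ if there is no such pair.

**Lemma 14.** If $G$ is locked, there is $k_0$ such that $\max\{d_k,\epsilon_k\}\le\phi(d_m)$ whenever $k_0\le m<k$ and iterations $m$ and $k$ have the same type.

**Proof.** Take $k_0$ large enough that $d_m,d_k\le1$. Let $E$ be the set of pairs that $\xi_m$ and $\xi_k$ order differently. Since the types agree, each $P\in E$ has $0<|\gamma_P|\le\max\{d_m,d_k\}$. Since $\xi_m\in\mathcal D_k$, equation (3) gives

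$$U_k-L_k\le u(\mathbf p_k,\xi_m)-u(\mathbf p_k,\xi_k)\le C\sum_{P\in E}e^{-\ell_P}(|\gamma_P|+d_k).$$

The pairs with $|\gamma_P|\le d_k$ contribute at most $Cd_kW(d_k)$. The others have $d_k<|\gamma_P|\le d_m$, and contribute at most $C\phi(d_m)W(d_m)$. By (5),

$$\epsilon_k\le C\epsilon_kW(d_k)+C\phi(d_m)W(d_m).$$

By (6), for large $k_0$ the first term is at most $\epsilon_k/2$. Then both $\epsilon_k$ and $d_k$ are at most $C\phi(d_m)W(d_m)$, which is at most $\phi(d_m)$ once $k_0$ is large enough. ∎

For special detection probabilities, one application of $\phi$ may achieve little. A bounded number of applications, however, always gains an exponential.

**Lemma 15.** Let $M=3\binom n2+1$. Then $\phi^M(r)\le e^{-c/r}$ for all sufficiently small $r>0$.

**Proof.** Put $r_h=\phi^h(r)$, and assume that $r_M>0$. For $h=1,\ldots,M$, choose a pair attaining the maximum in $r_h=\phi(r_{h-1})$. For small $r$, all these pairs have large levels and the $r_h$ decrease.

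Four of the pairs come from the same two boxes, say $i$ and $j$. In order of appearance, write $\gamma_1,\ldots,\gamma_4$ for their offsets, $\ell_1,\ldots,\ell_4$ for their levels, and $\mathbf y_1,\ldots,\mathbf y_4$ for their points $(a,b)\in\mathbb Z^2$. Then

$$0<|\gamma_{h+1}|\le e^{-\ell_h/2}|\gamma_h|,\qquad h=1,2,3.$$

Suppose that the four points are collinear. At the lattice points of their line, the affine function $\sigma_i-\sigma_j+a\lambda_i-b\lambda_j$ runs through an arithmetic progression, with some step $\eta>0$. Consequently,

$$\eta\le|\gamma_3-\gamma_4|\le2e^{-(\ell_1+\ell_2)/2}|\gamma_1|,$$

$$\frac{|\gamma_1|}2\le|\gamma_1-\gamma_2|\le\eta\|\mathbf y_1-\mathbf y_2\|\le C\eta(\ell_1+\ell_2).$$

These inequalities are incompatible when $\ell_1+\ell_2$ is large.

So two differences of the four points, say $(a,b)$ and $(a',b')$, are linearly independent. Each of $a\lambda_i-b\lambda_j$ and $a'\lambda_i-b'\lambda_j$ is a difference of two offsets, and has absolute value at most $2r$. Therefore

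$$\lambda_i\le\lambda_i|ab'-a'b|=|b'(a\lambda_i-b\lambda_j)-b(a'\lambda_i-b'\lambda_j)|\le Cr\max_h\ell_h.$$

One of the four levels is thus at least $c/r$. Since $r_M\le e^{-\ell_h/2}$ for each of them, the lemma follows. ∎

**Proof of Theorems 11 and 12(i).** Fix a small $r>0$, and enlarge $k_0$ so that $\mathbf p_k$ is interior and $d_k\le r$ for all $k\ge k_0$. Let $h\ge1$. Among iterations $k_0,\ldots,k_0+n!\,h$, some type occurs $h+1$ times. By Lemma 14, its $(h+1)$th occurrence has $\epsilon_k\le\phi^h(r)$. Hence

$$N(\epsilon)\le k_0+n!\,h\qquad\text{whenever }\phi^h(r)<\epsilon.$$

By Lemmas 6 and 15, we can take $h=M\log^*(1/\epsilon)+O(1)$. Together with Theorem 10, this proves Theorem 11.

For every $\mathbf t$ and almost every $\boldsymbol\alpha$, the game is locked and, by Proposition 8(ii), Lemma 13 applies to its levels. Part (i) of that lemma gives $\phi(r)\le\exp(-cr^{-1/n})$ for small $r$. By Lemma 6, we can then take $h=\log^*(1/\epsilon)+O(1)$. ∎

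### 4.3 Lower Bounds

The algorithm could land unusually close to $\mathbf p^*$ if its active constraints all missed the point $(\mathbf p^*,v^*)$ by nearly the same amount. The next lemma rules out such cancellation.

**Lemma 16.** For every $\mathbf t$ and almost every $\boldsymbol\alpha$, the game is locked and the following hold for all $\mathbf p,\mathbf p'\in\Delta_+$, $\xi\in\widehat{\mathcal C}_{\mathbf p}$ and $\xi'\in\widehat{\mathcal C}_{\mathbf p'}$.

(i) If $\mathbf p\ne\mathbf p'$, then $u(\mathbf p^*,\xi)\ne u(\mathbf p^*,\xi')$.

(ii) For each $\kappa>0$ there are constants $\rho_0,C>0$, depending only on $\kappa$ and the game, with the following property. If $0<\rho\le\rho_0$, $\max\{d(\mathbf p),d(\mathbf p')\}\le\rho$ and $\|\mathbf p-\mathbf p'\|\ge\kappa\rho$, then

$$|u(\mathbf p^*,\xi)-u(\mathbf p^*,\xi')|\ge\exp(-C\rho^{-11/10}).$$

**Proof.** Discard the null sets of Theorem 10 and Lemma 13. For each integer matrix $Z$, also discard the null set of Lemma 9(i) with $H_i=-H_i'=(t_i/\alpha_i)e^{-(Z\boldsymbol\lambda)_i}$.

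For (i), suppose that the two payoffs are equal. By Proposition 8(ii), Lemma 9(i) and (1),

$$\sum_{i,a}t_i\,[\tau(i,a;\xi)-\tau(i,a;\xi')]\,e^{-s\ell(i,a)}=0\qquad\text{for all }s>0.$$

The coefficients at each level must sum to zero, for otherwise the lowest level with a nonzero sum would dominate as $s\to\infty$. Since $\lambda_i/\lambda_j$ is irrational, any two boxes tie at most once. So all but finitely many searches are alone at their level, and hence finish at the same time in $\xi$ and $\xi'$.

On the other hand, $x_{ij}(\mathbf p)\ne x_{ij}(\mathbf p')$ for some $i$ and $j$. By irrationality, there are pairs with arbitrarily large $a$ and $b$ whose offsets lie strictly between these two numbers. The two sequences order all such pairs differently, which is a contradiction.

For (ii), let $E$ be the set of pairs of nonzero offset that $\xi$ and $\xi'$ order differently. All of them have $|\gamma_P|\le\rho$. Some two boxes have $|x_{ij}(\mathbf p)-x_{ij}(\mathbf p')|\ge c\rho$, so by Lemma 13(ii) the least level $R$ in $E$ is at most $C\rho^{-11/10}$. By (6), $R$ is large when $\rho$ is small, and then

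$$\rho\le CR^{-10/11}\le R^{-4/5}.$$

By Lemma 13(iii), one pair in $E$ has level $R$ and all the others have level above $R+R^{1/5}$.

In (3), evaluated at $\mathbf p^*$, the term of a pair $P$ has absolute value $t_it_jg_1e^{-\ell_P}(1-e^{-|\gamma_P|})$. By Lemma 13(i), this is at least $cR^{-n}e^{-R}$ for the pair of level $R$. The other terms total at most $C\exp(-R-R^{1/5})$ in absolute value. For small $\rho$, the whole sum therefore has absolute value at least $e^{-2R}$. ∎

**Proof of Theorem 12(ii) and (iii).** Take a game to which Lemmas 13 and 16 apply. Set $\nu=n$ in case (ii) and $\nu=1$ in case (iii). The *source* of a sequence in $\mathcal D_1$ is $\mathbf p_0$, and the source of a sequence first added as $\xi_m$ is $\mathbf p_m$.

Consider an iteration $k$ with $\mathbf p_k$ interior. Call $\xi\in\mathcal D_k$ *active* if $u(\mathbf p_k,\xi)=U_k$. At least $n$ sequences are active, because $(\mathbf p_k,U_k)$ is a vertex of an $n$-dimensional polyhedron. Linear programming duality gives a mixture $\theta$ of active sequences with $u(i,\theta)=U_k$ for all $i$. By Proposition 4,

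$$|u(\mathbf p^*,\xi)-U_k|\le Cd_k\qquad\text{for every active }\xi.\tag{7}$$

Choose an active $\xi$ whose source $\mathbf p$ maximizes $d(\mathbf p)$, and call this maximum $\rho_k$. Since $u(\mathbf p,\theta)=U_k\ge v^*$, some active $\xi'$, with source $\mathbf p'$, has $u(\mathbf p,\xi')\ge v^*$. Using Proposition 8(i), and then $u(\mathbf p',\xi')\le u(\mathbf p',\xi)$ with Proposition 4, we obtain

$$c\rho_k\le v^*-u(\mathbf p)\le u(\mathbf p,\xi')-u(\mathbf p,\xi)\le C\|\mathbf p-\mathbf p'\|.\tag{8}$$

*Step 1: for all $k\ge1$, we have $d_k>0$, and $\rho_k>0$ if $\mathbf p_k$ is interior.* Suppose that $d_1,\ldots,d_{k-1}$ are positive. If $\mathbf p_k$ is not interior, it differs from $\mathbf p^*$, so assume that it is interior.

If $\rho_k=0$, then $\mathbf p_0=\mathbf p^*$ and all active sequences lie in $\mathcal D_1$. In that case

$$U_1\le u(\mathbf p_1,\theta)=U_k=u(\mathbf p^*,\theta)=v^*.$$

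Neither case (ii) nor case (iii) allows this, so $\rho_k>0$. Now (8) gives $\mathbf p\ne\mathbf p'$, and Lemma 16(i) with (7) gives $d_k>0$.

*Step 2: $\rho_k\to0$.* Given $\rho\in(0,1)$, fix for each ordered choice of two boxes a pair with offset in $(0,\rho)$. If $\rho_k\ge\rho$, then $\xi$ puts the search of higher level first in one of these finitely many pairs. By Lemma 5(i), $u(\mathbf p^*,\xi)-v^*$ is then at least a positive constant that does not depend on $k$. But $u(\mathbf p^*,\xi)\to v^*$ by (7), so this happens only finitely often.

*Step 3: counting.* Let $\psi(r)=\exp(-r^{-2})$. By (7), (8), Lemma 16(ii) and the first two steps, there is $k_0$ such that

$$d_k\ge c\exp(-C\rho_k^{-11/10})\ge\psi(\rho_k)\qquad\text{for }k\ge k_0.\tag{9}$$

Let $\mu_k$ be the least positive number among $d_0,\ldots,d_{k-1}$, and enlarge $k_0$ so that $\mu_{k_0}$ is small. We claim that $\rho_m\ge\mu_k$ whenever $k_0\le k\le m<k+\nu$.

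In case (iii), the claim holds because $m=k$ and $\rho_k>0$. In case (ii), at most $n-1$ members of $\mathcal D_m$ lie outside $\mathcal D_k$. Some sequence active in iteration $m$ therefore has its source among $\mathbf p_0,\ldots,\mathbf p_{k-1}$. None of these equals $\mathbf p^*$, which proves the claim.

The claim and (9) give $\mu_{k+\nu}\ge\psi(\mu_k)$ for $k\ge k_0$. With (5), we get

$$\epsilon_k\ge cd_k\ge c\,\psi^h(\mu_{k_0})\qquad\text{for all }1\le k<k_0+\nu h.$$

Lemma 6 now yields $N(\epsilon)\ge\nu\log^*(1/\epsilon)-O(1)$. ∎

### 4.4 Games with Slower Convergence

To slow the algorithm down, we choose search times that keep $\mathbf p^*$ away from every tie. Recall that $\lambda_1/\lambda_2$ is *badly approximable* if $|a\lambda_1-b\lambda_2|\ge c/|a|$ for all integers $a\ne0$ and $b$. One example is $\sqrt2$.

**Proposition 17.** Let $n=2$, and let $\lambda_1/\lambda_2$ be badly approximable. There are search times for which $N(\epsilon)\ge c\log\log(1/\epsilon)$ for all sufficiently small $\epsilon$.

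**Proof.** For an integer $h\ge2$, take the levels $\ell(1,a)=a\lambda_1$ and $\ell(2,b)=(b+1/h)\lambda_2$. Their offsets satisfy

$$|\gamma_P|=\frac{|ha\lambda_1-(hb+1)\lambda_2|}h\ge\frac c{a+1},\tag{10}$$

where $c$ depends on $h$. There are no ties, so the levels determine one sequence $\xi^*$. Lemma 5(ii) gives $V_{12}(\xi^*)<1/\alpha_2$. As $h\to\infty$, dominated convergence gives

$$V_{21}(\xi^*)=\sum_aq_2^{\lceil a\lambda_1/\lambda_2-1/h\rceil}\;\longrightarrow\;\sum_aq_2^{\lceil a\lambda_1/\lambda_2\rceil}<\sum_aq_1^a=\frac1{\alpha_1}.$$

Fix $h$ with $V_{21}<1/\alpha_1$, and set $t_1=1/\alpha_2-V_{12}$ and $t_2=1/\alpha_1-V_{21}$. By (1), $u(1,\xi^*)=u(2,\xi^*)$. Hence $\xi^*$ is optimal, as is the hiding strategy $\mathbf p^*$ with the chosen levels. The sequence $\xi^*$ is a best response to every optimal hiding strategy, and the offsets are dense, so $\mathbf p^*$ is unique. In the notation of Section 4.1, Proposition 4 and compactness give $d_k\to0$.

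Bad approximability has two further consequences for an interval of small length $\rho$ in $[-1,1]$. First, it contains an offset with $a+1\le C/\rho$. This follows as in the proof of Lemma 13(ii), because successive continued fraction denominators now have bounded ratios. Second, any two pairs with offsets in the interval have values of $a$ at least $c/\rho$ apart.

Write $x=x_{12}$, and regard $u(\cdot,\xi)$ as a line in $p_1$. Its slope is negative, zero or positive according as the source of $\xi$ has $x>0$, $x=0$ or $x<0$. For large $k$, the optimal vertex therefore lies on two distinct active lines whose sources satisfy $x(\mathbf p')\le0\le x(\mathbf p)$, with $\rho\equiv x(\mathbf p)-x(\mathbf p')>0$. The argument of Step 2 above applies unchanged, so $\rho\to0$ as $k\to\infty$.

Let $E$ be the set of pairs that these two sequences order differently. Their payoffs agree at $\mathbf p_k$, so (3) gives

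$$e^{x(\mathbf p_k)}=\frac{\sum_{P\in E}q_1^a\,e^{\gamma_P}}{\sum_{P\in E}q_1^a}.$$

The pair in $E$ with the least $a$ has $a+1\le C/\rho$, and hence $|\gamma_P|\ge c\rho$ by (10). The other pairs have total relative weight at most $Ce^{-c/\rho}$. Thus $d_k\ge c\rho\ge c\mu_k$ for large $k$, with $\mu_k$ as in Step 3. It follows that $d_k\ge c^k$ for large $k$.

Now choose a pair with $a\le C/d_k$ whose offset lies in the middle third of the interval between $0$ and $x(\mathbf p_k)$. By Lemma 5(i), for large $k$,

$$U_k-L_k\ge u(\mathbf p_k,\xi^*)-u(\mathbf p_k,\xi_k)\ge cd_k\,q_1^{C/d_k}\ge\exp(-C^k).$$

Finally, $\epsilon_k$ is never zero. Otherwise $(\mathbf p_k,U_k)=(\mathbf p^*,v^*)$, and two distinct active sequences would be best responses to $\mathbf p^*$, whose only best response is $\xi^*$. After enlarging $C$, we have $\epsilon_k\ge\exp(-C^k)$ for all $k\ge1$, which proves the proposition. ∎

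## 5 Conclusion

Clarkson and Lin (2023) showed that the search game can be solved to any accuracy by adding best responses one at a time. We have shown that, for almost every game, Algorithm 3 needs $\Theta(\log^*(1/\epsilon))$ iterations unless its first linear program already gives the exact value. The reason is that the optimal hiding strategy is almost always held in place by ties between indices, and nearby strategies have best responses that depart from a best response to it only late in the search.

Our bounds are asymptotic. We have not estimated their additive constants, so they do not predict the counts observed at a given accuracy such as $10^{-6}$. For $n\ge3$, a gap also remains between the coefficients $n$ and $n!$. It would be interesting to know whether the upper coefficient can be made polynomial in $n$, and how slowly the algorithm can converge on games that are not locked.

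## Appendix A: Zeros of the Payoff Equations

This appendix proves Lemma 9. Fix $\boldsymbol\lambda$. For part (i), fix $\mathbf t$ and let the variable $\omega$ be the scale $s\in(0,\infty)$. For part (ii), let $\omega$ be $\mathbf t\in(0,\infty)^n$. We show that the zeros of all those functions $f=f_{\xi,\xi'}$ that are not identically zero in $\omega$ together form a null set.

By taking a countable union, we may restrict to sequences generated by levels $\sigma_i+a\lambda_i$ with $\|\boldsymbol\sigma\|\le K$. In these sequences, the position of $(i,a)$ is at most $C(a+1)$. The series (1) is linear in $\mathbf t$ and converges locally uniformly for complex $s$ with positive real part, so each $f$ is real analytic. Moreover, if two sequences share their first $R$ terms, their payoffs differ by at most $Ce^{-cR}$, uniformly for $\omega$ in a compact set.

The first $R$ terms are determined by the order of the searches $(i,a)$ with $a<R$. For boxes $i$ and $j$, this order comes from comparing one threshold, $\sigma_j-\sigma_i$, with the $R^2$ numbers $a\lambda_i-b\lambda_j$, with all ties decided the same way. So there are at most $R^2+1$ orders for each two boxes. The first $R$ terms of $\xi$ and of $\xi'$ can thus be chosen in at most $(R^2+1)^{n^2}$ ways.

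Suppose that $f$ vanishes at $\omega$ but not identically. By analyticity, $\partial_{\mathbf w}^rf(\omega)\ne0$ for some $r\ge1$ and some rational vector $\mathbf w$. So $|\partial_{\mathbf w}^rf|\ge\eta$ on some closed ball $Q$ in the domain that contains $\omega$, where $\eta>0$ and the center and radius of $Q$ are rational. There are countably many choices of $(r,\mathbf w,Q,\eta)$. Fix one, and let $\mathcal F$ be the set of all $f$ that satisfy this inequality on $Q$.

We use the van der Corput sublevel estimate (see Carbery et al., 1999): if a smooth real function has $|\varphi^{(r)}|\ge\eta$ on an interval, then the set where $|\varphi|\le\beta$ has length at most $C_r(\beta/\eta)^{1/r}$. Applying it along lines parallel to $\mathbf w$ shows that $\{\omega\in Q:|f(\omega)|\le\beta\}$ has measure at most $C\beta^{1/r}$ for each $f\in\mathcal F$.

For each choice of first $R$ terms that occurs in $\mathcal F$, pick one representative in $\mathcal F$. At a zero in $Q$ of any member of $\mathcal F$, its representative has absolute value at most $Ce^{-cR}$. All these zeros therefore lie in a set of measure at most

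$$C(R^2+1)^{n^2}e^{-cR/r},$$

which tends to 0 as $R\to\infty$. This proves part (ii).

For part (i), we have shown that the exceptional set of vectors $\boldsymbol\lambda$ meets every ray from the origin in a null set. The exceptional set is the projection of a Borel set of tuples consisting of $\boldsymbol\lambda$, $\boldsymbol\sigma$, $\boldsymbol\sigma'$ and two preference orderings. It is therefore Lebesgue measurable, and integration in polar coordinates shows that it is null. ∎

## Appendix B: Near Ties Between Indices

This appendix proves Lemma 13. The irrationality statement excludes only countably many hyperplanes. By taking a countable union, we may fix $Z$ and restrict $\boldsymbol\lambda$ to a cube $[1/K,K]^n$.

*Part (i).* For a nonzero $\mathbf z\in\mathbb Z^n$, the set where $|\mathbf z\cdot\boldsymbol\lambda|\le\|\mathbf z\|^{-n}$ has measure $O(\|\mathbf z\|^{-n-1})$. These measures are summable. By the Borel–Cantelli lemma, almost every $\boldsymbol\lambda$ has $|\mathbf z\cdot\boldsymbol\lambda|\ge c\|\mathbf z\|^{-n}$ for all nonzero $\mathbf z$. Each offset in question equals $\mathbf z\cdot\boldsymbol\lambda$ with $0<\|\mathbf z\|\le C\ell_P$.

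*Part (ii).* For almost every real number, successive continued fraction denominators satisfy $Q_{h+1}\le Q_h^{11/10}$ for all large $h$ (Khinchin, 1964). Assume this for $\lambda_i/\lambda_j$. Then some denominator $Q$ satisfies $8\lambda_j/\rho<Q\le C\rho^{-11/10}$.

Since $\lambda_i/\lambda_j$ is within $Q^{-2}$ of a reduced fraction with denominator $Q$, any $Q$ consecutive multiples of it come within $2/Q$ of every point modulo 1. Let $a$ range over $a_0,\ldots,a_0+Q-1$, where the constant $a_0$ is large enough to make the resulting $b$ nonnegative. Then $\sigma_i-\sigma_j+a\lambda_i-b\lambda_j$ can be placed at distance less than $\rho/4$ from any point of $[-1,1]$. The given interval contains an open subinterval of length $\rho/2$ that avoids 0, and we aim at its midpoint.

*Part (iii).* Let $T$ be a large power of 2, and suppose that the assertion fails for some $R\in[T,2T]$. Then two distinct pairs have offsets of absolute value at most $T^{-4/5}$. The levels of all their searches lie within $O(T^{1/5})$ of one another, and each of these searches $(i,a)$ has $cT\le a\le CT$. We show that this confines $\boldsymbol\lambda$ to a set of measure $O(T^{-2/5})$.

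A difference $\ell(i,a)-\ell(j,b)$ is a linear form in $\boldsymbol\lambda$ with coefficient vector $a\mathbf e_i-b\mathbf e_j+O(1)$. Take $r$ such forms whose boxes make up the edges of a tree. Root the tree, and consider the columns of its $r$ other vertices. Up to bounded errors and reordering, they form a triangular matrix with diagonal entries of order $T$. Its determinant therefore has absolute value at least $cT^r$. Hence the set on which the forms are bounded in absolute value by $\beta_1,\ldots,\beta_r$ has measure $O(\beta_1\cdots\beta_rT^{-r})$.

There are three cases.

1. *The pairs involve four boxes.* The searches can be chosen in $O(T^4)$ ways. Use the two offsets and one level difference between the pairs. The total measure is $O(T^4\cdot T^{-8/5}\cdot T^{1/5}\cdot T^{-3})=O(T^{-2/5})$.

2. *The pairs involve three boxes.* The two searches of the shared box have values of $a$ within $O(T^{1/5})$ of each other, so there are $O(T^{16/5})$ choices. Use the two offsets. The total measure is $O(T^{16/5}\cdot T^{-8/5}\cdot T^{-2})=O(T^{-2/5})$.

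3. *The pairs involve two boxes.* The difference of the offsets is $(a-a')\lambda_i-(b-b')\lambda_j$, a nonzero integer form with coefficients $O(T^{1/5})$. There are $O(T^{2/5})$ such forms, and each is at most $2T^{-4/5}$ in absolute value on a set of measure $O(T^{-4/5})$. The total is again $O(T^{-2/5})$.

These bounds are summable over powers of 2, so the Borel–Cantelli lemma completes the proof. ∎

## References

Bousch, T. (2000). Le poisson n'a pas d'arêtes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 36:489–508.

Bram, J. (1963). A 2-player N-region search game. IRM-31, Operations Evaluation Group, Center for Naval Analyses.

Bui, T., Lidbetter, T., and Lin, K. Y. (2023). Optimal pure strategies for a discrete search game. arXiv:2306.10908.

Burke, J. V. and Ferris, M. C. (1993). Weak sharp minima in mathematical programming. *SIAM Journal on Control and Optimization*, 31:1340–1359.

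Carbery, A., Christ, M., and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *Journal of the American Mathematical Society*, 12:981–1015.

Charisopoulos, V. and Davis, D. (2022). A superlinearly convergent subgradient method for sharp semismooth problems. arXiv:2201.04611.

Cheney, E. W. and Goldstein, A. A. (1959). Newton's method for convex programming and Tchebycheff approximation. *Numerische Mathematik*, 1:253–268.

Clarkson, J. and Lin, K. Y. (2023). Computing optimal strategies for a search game in discrete locations. arXiv:2305.10342.

Clarkson, J., Lin, K. Y., and Glazebrook, K. D. (2023). A classical search game in discrete locations. *Mathematics of Operations Research*, 48:687–707.

Hellerstein, L., Lidbetter, T., and Pirutinsky, D. (2019). Solving zero-sum games using best-response oracles with applications to search games. *Operations Research*, 67:731–743.

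Hunt, B. R. and Ott, E. (1996). Optimal periodic orbits of chaotic systems. *Physical Review Letters*, 76:2254–2257.

Kelley, J. E. (1960). The cutting-plane method for solving convex programs. *Journal of the Society for Industrial and Applied Mathematics*, 8:703–712.

Khinchin, A. Ya. (1964). *Continued Fractions*. University of Chicago Press.

Lidbetter, T. (2025). A review of minimum cost box searching games. arXiv:2502.10551.

Matula, D. (1964). A periodic optimal search. *American Mathematical Monthly*, 71:15–21.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Queyranne, M. (1993). Structure of a simple scheduling polyhedron. *Mathematical Programming*, 58:263–285.

Roberts, D. M. and Gittins, J. C. (1978). The search for an intelligent evader: Strategies for searcher and evader in the two-region problem. *Naval Research Logistics Quarterly*, 25:95–106.

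Ross, S. M. (1983). *Introduction to Stochastic Dynamic Programming*. Academic Press.

Ruckle, W. H. (1991). A discrete search game. In *Stochastic Games and Related Topics*, pages 29–43. Springer.

Smith, W. E. (1956). Various optimizers for single-stage production. *Naval Research Logistics Quarterly*, 3:59–66.
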